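# Randomized Online Virtual Cluster Embedding with Capacity Violation 1+ε and a Ratio Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In online virtual cluster embedding (VCE), a provider irrevocably accepts or rejects requests for groups of virtual machines (VMs) with guaranteed bandwidth. Fattohi stated that a deterministic algorithm has competitive ratio $O(\log(|G_S|\Gamma\alpha))$ with capacity violation 2, and asked whether the violation can be reduced. Here $|G_S|$ is the network size, $\Gamma$ the largest capacity, and benefits lie in $[1,\alpha]$. We show that the stated guarantee is false, and we answer the question with randomized algorithms.

Suppose that $\alpha$ and a bound $N$ on the cluster size are known and that the adversary is oblivious. On every network we obtain violation $1+\varepsilon$ and ratio $O(\varepsilon^{-2}\log^2\Gamma\,\log N\,\log(N\alpha))$ against the integral optimum, using exhaustive preprocessing. The ratio does not depend on the network size, and demands need not be small. In polynomial time we obtain ratio $O(\varepsilon^{-3}\log^2\Gamma\,\log(N\alpha))$ with violation $2+\varepsilon$. For fixed $\varepsilon$ and $\Gamma\le N\le\alpha$, this is optimal among size-independent bounds. Without any violation, a polynomial ratio is unavoidable in general, but a known catalog of $K$ request types admits ratio $O(K+\log(|G_S|\Gamma\alpha))$, again by exhaustive search.

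## 1 Introduction

A distributed application in a data center needs both machines and bandwidth between them. The virtual cluster [4] lets a tenant reserve the two together. Requests arrive one by one, and a cheap request accepted today may block a valuable one tomorrow. An admission algorithm is therefore measured by its *competitive ratio* on the profit and by its *violation*, the factor by which loads may exceed capacities.

Fattohi [9, Theorem 2] states that the COVCE algorithm has ratio $4\ln(1+|G_S|\Gamma\alpha)+1$ and violation 2. We study three questions.

1. Does this guarantee hold?
2. Can the violation be smaller than 2, or even 1, as asked in [9]?
3. Must the ratio grow with the network?

The first answer is no, for COVCE and for every other deterministic algorithm (Proposition 3). To answer the others, we give two randomized algorithms, PLAN and STOCK. Both know $N$ and $\alpha$ and compete with the integral optimum against an oblivious adversary. In the table, $\delta$ is the largest ratio of a single VM's demand to a positive capacity, capped at 1.

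| Result | Competitive ratio | Violation | Computation |
|---|---|---|---|
| Theorem 4(a) | $O(\varepsilon^{-2}\log^2\Gamma\,\log N\,\log(N\alpha))$ | $1+\varepsilon$ | exhaustive |
| Theorem 4(b) | $O(\varepsilon^{-2}N\log^2\Gamma\,\log(N\alpha))$ | $1+\varepsilon$ | polynomial |
| Theorem 4(c) | $O(\varepsilon^{-3}\log^2\Gamma\,\log(N\alpha))$ | $1+\varepsilon+\delta$ | polynomial |
| Theorem 6 ($K$ known types) | $O(K+\log(\lvert G_S\rvert\Gamma\alpha))$ | $1$ | exhaustive |
| Corollary 7 | $O(\log(\lvert G_S\rvert\alpha)+\varepsilon^{-2}\log^2\Gamma\,\log N)$ | $2+\varepsilon$ | exhaustive |

For fixed $\Gamma$, $N$ and $\varepsilon<1$, the second row gives ratio $O(\log\alpha)$ and violation $1+\varepsilon$ in polynomial time. This improves asymptotically on both parts of the guarantee stated in [9]. When $\Gamma$ and $N$ are large relative to the network, our bounds can exceed the stated one. They remain polylogarithmic outside the second row and the catalog row. To our knowledge, no valid polylogarithmic ratio with constant violation was known for unrestricted demands.

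Sections 2–4 give the model, background and related work. Section 5 presents the algorithms, and Section 6 evaluates them against lower bounds. Sections 7 and 8 contain open problems and the conclusion.

## 2 Model

Inside asymptotic notation, $\log x$ means $\log_2(2x)$. Throughout, $0<\varepsilon\le1$.

### 2.1 Virtual Cluster

A request $r_i=(n_i,B_i,C_i,b_i)$ asks for $n_i\le N$ VMs. Each needs $C_i$ compute units and a connection of bandwidth $B_i$ to a logical switch. The positive integers $(n_i,B_i,C_i)$ form its *type*, and $n_i$ is its *size*. Its benefit is $b_i\in[1,\alpha]$.

### 2.2 Substrate Network

The substrate is a known undirected graph $(V_S,E_S)$ of size $|G_S|=|V_S|+|E_S|$. Nodes and edges are called *resources*. Each resource $w$ has an integer capacity $0\le\mathrm{cap}(w)\le\Gamma$. (In [9], $\Gamma$ is called $C_{max}$.) Let $\delta$ be the smaller of 1 and the largest ratio $B_i/\mathrm{cap}(e)$ or $C_i/\mathrm{cap}(v)$, over all requests and all resources of positive capacity.

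### 2.3 Virtual Cluster Embedding

An embedding maps the switch to a node, its *center*. For each VM it chooses a possibly empty path from the center to a host node. The VM adds load $B_i$ to each edge of this path and load $C_i$ to the host. An embedding is *valid* if, on its own, it respects all capacities. Accepted requests stay forever and are never moved.

Let OPT be the largest total benefit of requests that can be embedded together within the capacities. An algorithm is *$(c,\gamma)$-competitive* if, on every fixed request sequence:

- its expected profit is at least $\mathrm{OPT}/c$;
- every resource $w$ has total load at most $\gamma\,\mathrm{cap}(w)$, for every outcome of the random choices.

Only the total load is restricted, so a single embedding may use the extra capacity. COVCE uses only valid embeddings. Theorem 9(a) shows that this restriction would force a polynomial ratio for every fixed $\gamma<2$.

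Polynomial time means polynomial in the input length, $N$ and $1/\varepsilon$. The dependence on $N$ reflects that an embedding lists up to $N$ paths.

## 3 Background

### 3.1 Embeddings as Flows

We use the flow view of Rost, Fuerst and Schmid [12]. Let $u$ assign a nonnegative integer to each resource. Give each edge $e$ capacity $u(e)$, and join each node $v$ to a new sink by an arc of capacity $u(v)$.

A vector $x\in\mathbb R_{\ge0}^{V_S}$ is *$u$-routable* if some flow sends $x(v)$ units from every $v$ to the sink. Routable vectors are closed under decreasing coordinates. Write $|x|=\sum_v x(v)$. The following exchange property is classical; see Megiddo [11].

**Lemma 1.** *If $x$ and $y$ are $u$-routable, there is a vector $z$ with $0\le z\le y$ and $|z|\ge|y|-|x|$ such that $x+z$ is $u$-routable. If $x$ and $y$ are integral, $z$ can be chosen integral.*

*Proof.* Add a source with an arc of capacity $x(v)+y(v)$ to each $v$. Start from a flow for $x$ and augment along shortest paths until the flow is maximum. Its value is then at least $|y|$. No augmentation decreases the flow on a source arc, so the final supplies have the form $x+z$ with $0\le z\le y$. Augmentation preserves integrality. ∎

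### 3.2 The Online Independent Set Problem

Some vertices of a known graph are presented one at a time, and an independent set must be chosen irrevocably. The polynomial lower bound below is due to Bartal, Fiat and Leonardi [5]. We include a proof of the version we need.

**Lemma 2.** *For every $d$, there is a graph $H_d$ with $4^d$ vertices on which every randomized algorithm has ratio at least $(4/3)^d$.*

*Proof.* The graph $H_0$ is one vertex, which is presented. To build $H_d$, take copies $X_1,X_2,Y_1,Y_2$ of $H_{d-1}$. Completely join the pairs $(X_1,X_2)$, $(X_1,Y_2)$ and $(X_2,Y_1)$. Present independent recursive inputs in $X_1$, then in $X_2$, then in $Y_i$ for a uniformly random $i$. The optimum is at least $2^d$.

We show by induction that every algorithm has expected gain at most $(3/2)^d$ times the probability that it accepts anything. Let $P_1,P_2,P_0$ be the probabilities of the disjoint events that it accepts in $X_1$, in $X_2$, and only in $Y_i$. It accepts in $Y_i$ with probability at most $P_0+(P_1+P_2)/2$. By induction, its expected gain is at most
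$$(3/2)^{d-1}\left(\tfrac32(P_1+P_2)+P_0\right)\le(3/2)^d(P_0+P_1+P_2).\qquad∎$$

## 4 Related Work

Awerbuch, Azar and Plotkin [2] obtained logarithmic ratios for admission control with small demands by using exponential prices. Buchbinder and Naor [7] developed the primal-dual form of this method.

The closest valid guarantee that we know is the GVOP algorithm of Even, Medina, Schaffrath and Schmid [8], adapted to VCE in [9]. It has constant ratio and violation $O(\log(|G_S|\Gamma\alpha))$. If each request uses at most an inverse logarithmic fraction of the smallest capacity, it also gives a logarithmic ratio without violation. GVOP is deterministic and competes with the fractional optimum. Our results give up these two features to obtain constant violation for arbitrary demands.

We borrow several techniques:

- Serving one random class of requests is the classify-and-select method of Awerbuch, Bartal, Fiat and Rosén [3].
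- Simulating several copies of a network and keeping a random one follows Awerbuch et al. [1].
- Using one random bit to handle large items is familiar from online knapsack [6]. For knapsacks of different sizes, see [10].
- Our restocking rule is inspired by max-weight scheduling [13].

What we exploit in addition is that a virtual cluster has no prescribed location. Embeddings can therefore be prepared before the requests arrive.

## 5 Theory

### 5.1 The COVCE Algorithm Revisited

COVCE accepts a request if some valid embedding costs strictly less than its benefit. The unit cost of a resource is 0 when it is empty and $\alpha$ when it is full.

**Proposition 3.** *COVCE has ratio $\Omega(|G_S|)$ even for $\Gamma=\alpha=1$. Every deterministic algorithm with violation $\gamma\ge1$ has ratio at least $\alpha^{1/g}/g$ on a single node, where $g=\lfloor\gamma\rfloor$.*

*Proof.* Take a star with $k$ leaves and all capacities 1. COVCE accepts the request $(k+1,1,1,1)$, after which every node costs 1. It then rejects $k+1$ requests $(1,1,1,1)$, all of which fit together. The ratio is $k+1$. For $k=20$, the bound stated in [9] is $4\ln42+1<16$.

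The second claim is a standard argument. On one node of capacity 1, offer unit requests with benefits $\alpha^{i/g}$ for $i=0,\dots,g$. Some request must be rejected. Stop at the first such index $i$. The algorithm has earned at most $g\alpha^{(i-1)/g}$, whereas $\mathrm{OPT}=\alpha^{i/g}$. ∎

The gap in [9] is that the increase of the primal objective is bounded by its derivative before the update. A single request can raise a cost from 0 to $\alpha$, and the derivative does not control this jump.

### 5.2 The PLAN Algorithm

**Classes.** Let $\eta=\varepsilon/4$. Partition $\{1,\dots,\Gamma\}$ into intervals according to the value of $\lfloor\log_{1+\eta}d\rfloor$. For bandwidths, add the interval $\{\Gamma+1,\Gamma+2,\dots\}$. Requests with $C_i>\Gamma$ are rejected, since OPT cannot serve them.

A *class* is a pair of a bandwidth interval and a compute interval. There are $Q=O(\varepsilon^{-2}\log^2\Gamma)$ classes. The *level* of a request is $\lfloor\log_2(Nb_i/n_i)\rfloor$. There are $J=\lfloor\log_2(N\alpha)\rfloor+1$ levels.

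Fix a class. Let $d_w$ be its smallest bandwidth if $w$ is an edge, and its smallest compute demand if $w$ is a node. Set
$$u(w)=\lfloor\mathrm{cap}(w)/d_w\rfloor,\qquad u^+(w)=\lceil(1+\eta)u(w)\rceil.$$

**Plans.** A *star* of size $s\le N$ consists of a center and $s$ paths starting there. A *$u$-plan* is a list of stars in which each edge $e$ lies on at most $u(e)$ paths and each node $v$ ends at most $u(v)$ paths. Its *supply* at $v$ is the total size of the stars centered at $v$.

By flow integrality, a list of centers and sizes extends to a $u$-plan exactly when its supply is $u$-routable. We therefore choose centers and sizes first, and compute the paths at the end of planning.

For a plan, let $\mathrm{vol}(n)$ be the total size of its stars of size at least $n$. Let $F(n)$ be the maximum of $\mathrm{vol}(n)$ over all $u$-plans. We want a plan that is good for whichever $n$ turns out to matter, and we use three planners.

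*Greedy planner.* For $n=N,N-1,\dots,1$, add stars of size $n$ as long as some center keeps the supply $u$-routable.

*Augmented planner.* Do the same with $u^+$ in place of $u$.

*Exact planner.* For each $j$ such that $2^j\le F(n)<2^{j+1}$ for some $n$, let $n(j)$ be the largest such $n$. Find by exhaustive search a $u$-plan $P_j$ of total size $F(n(j))$ whose stars all have size at least $n(j)$. Choose a uniformly random residue modulo $M=\lceil\log_2N\rceil+3$. Process the indices $j$ with this residue in increasing order:

- Apply Lemma 1 to the supply $x$ of the stars kept so far and the supply $y$ of $P_j$, obtaining an integral $z$.
- At each node $v$, discard $y(v)-z(v)$ of the stars of $P_j$ centered there, or all of them if there are fewer. Keep the rest.

Every star has size at least 1, so the newly kept supply is at most $z$. The total supply therefore stays $u$-routable.

> **Algorithm 1: PLAN**
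>
> 1. Choose a class, a level and a mode (*small* or *large*), independently and uniformly. Compute a plan for the class.
> 2. Reject every request of another class or level. For a remaining request of size $m$:
>    - in small mode, look for a star of size $s\ge2m$ with at least $m$ unused paths;
>    - in large mode, look for an entirely unused star of size $s$ with $m\le s<2m$.
> 3. If such a star exists, embed the request on $m$ of its unused paths. Otherwise reject.

#### Theorems and Proofs

**Theorem 4.** *On every substrate, with $N$ and $\alpha$ known, PLAN is*

*(a) $\big(O(\varepsilon^{-2}\log^2\Gamma\,\log N\,\log(N\alpha)),\ 1+\varepsilon\big)$-competitive with the exact planner;*

*(b) $\big(O(\varepsilon^{-2}N\log^2\Gamma\,\log(N\alpha)),\ 1+\varepsilon\big)$-competitive with the greedy planner;*

*(c) $\big(O(\varepsilon^{-3}\log^2\Gamma\,\log(N\alpha)),\ 1+\varepsilon+\delta\big)$-competitive with the augmented planner.*

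*Versions (b) and (c) run in polynomial time.*

**Proof of the capacity violation.** A resource with $u(w)=0$ receives no load. Otherwise, let $D_w$ be the largest load that one accepted VM places on $w$. Then
$$D_w\le(1+\eta)d_w\le(1+\eta)\,\mathrm{cap}(w).$$
With a $u$-plan, the load is at most $D_wu(w)\le(1+\eta)\,\mathrm{cap}(w)$.

For a $u^+$-plan, note that $D_w\le(\delta+\eta)\,\mathrm{cap}(w)$. This follows from the definition of $\delta$ if $\delta<1$, and from the display above if $\delta=1$. The load is thus at most
$$D_w\big((1+\eta)u(w)+1\big)\le\big((1+\eta)^2+\eta+\delta\big)\mathrm{cap}(w)\le(1+\varepsilon+\delta)\,\mathrm{cap}(w).\qquad∎$$

For the profit, we first analyze the planners.

**Lemma 5.** *For every $n\le N$, we have $\mathrm{vol}(n)\ge\beta F(n)$ with probability at least $q$. Here $(\beta,q)$ is $(1/4,1/M)$ for the exact planner, $(1/N,1)$ for the greedy planner, and $(\eta,1)$ for the augmented planner.*

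*Proof.* We may assume $F(n)>0$.

*Exact planner.* Let $j=\lfloor\log_2F(n)\rfloor$, so that $n\le n(j)$. The index $j$ is processed with probability $1/M$. At that moment,
$$|x|\le\sum_{i\ge1}2^{j-iM+1}\le2^{j-M+2}\le2^{j-1}/N.$$
At most $|y|-|z|\le|x|$ stars of $P_j$ are discarded, and each has size at most $N$. The kept stars of $P_j$ therefore have total size at least $2^j-2^{j-1}\ge F(n)/4$. They are never removed later.

*Augmented planner.* Let $x$ be the supply after the round for size $n$, so $|x|=\mathrm{vol}(n)$. Let $y$ be the supply of a $u$-plan of total size $F(n)$ whose stars all have size at least $n$. Every nonzero coordinate of $y$ is at least $n$.

The vector $(1+\eta)y$ is $u^+$-routable. Lemma 1 gives $0\le z\le(1+\eta)y$ such that $x+z$ is $u^+$-routable and $|z|\ge(1+\eta)|y|-|x|$. No further star of size $n$ could be added to $x$, so $z(v)<n$ for every $v$. Since $z$ vanishes wherever $y$ does, we get $z\le y$. Hence $(1+\eta)|y|-|x|\le|y|$, that is, $|x|\ge\eta F(n)$.

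*Greedy planner.* Define $x$ and $y$ in the same way, and apply Lemma 1 to them with capacities $u$. Now $z$ is integral and $z(v)\le n-1$, so $z\le(1-1/n)y$. Hence $|x|\ge|y|-|z|\ge F(n)/N$. ∎

**Proof of the competitive ratio.** Fix a class and a level, and call their requests a *group*. The benefits per VM in the group lie in some interval $[\theta,2\theta)$. Suppose that a fixed optimal solution accepts $Y>0$ VMs from the group. It earns at most $2\theta Y$ from them.

Choose a median size $n$: at least $Y/2$ of these VMs belong to requests of size at most $n$, and at least $Y/2$ to requests of size at least $n$. The optimal embeddings of the latter requests form a $u$-plan, so $F(n)\ge Y/2$. Note that $n$ does not depend on the algorithm's random choices.

Fix the computed plan and run both modes separately on the group. Let $A$ be the sum of the numbers of VMs accepted in the two runs. We claim that
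$$A\ge\min\{Y/2,\ \mathrm{vol}(n)/2\}.\tag{1}$$
If every request of size at most $n$ is accepted in at least one run, then $A\ge Y/2$. Otherwise some request of size $m\le n$ is rejected in both runs, and:

- in the small run, each star of size $s\ge2m$ has fewer than $m\le s/2$ unused paths;
- in the large run, each star with $m\le s<2m$ holds a request, whose size exceeds $s/2$.

So $A\ge\mathrm{vol}(m)/2\ge\mathrm{vol}(n)/2$, which proves (1).

By Lemma 5 and (1), $A\ge\beta Y/4$ with probability at least $q$. The mode is an independent fair coin. Conditional on choosing this group, the expected profit is therefore at least $q\beta\theta Y/8$. This is at least a $q\beta/16$ fraction of what the optimal solution earns from the group.

Each group is chosen with probability $1/(QJ)$. Summing over the groups gives ratio $16QJ/(q\beta)$, which yields (a), (b) and (c). ∎

**Proof of the running time.** For each size $n$ and node $v$, one maximum flow computation determines how many stars can be added at $v$. Later additions cannot create more room there, so $N|V_S|$ computations suffice. Stars are stored with multiplicities. The final flow decomposes into $O(|G_S|)$ paths with multiplicities, and a star receives its paths when it is first used. ∎

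**Remark 1 (violation exactly 2).** Suppose that the substrate has $\kappa$ distinct capacity values. Use the augmented planner with $\eta=1/4$, and also cut the intervals after each capacity value. Then $u(w)\ge1$ implies $D_w\le\mathrm{cap}(w)$.

If $u(w)=1$, the load is at most $2D_w\le2\,\mathrm{cap}(w)$. If $u(w)\ge2$, then $u^+(w)\le\frac32u(w)$, and the load is at most $\frac{15}8\mathrm{cap}(w)$. This gives a polynomial-time $\big(O((\kappa+\log\Gamma)^2\log(N\alpha)),2\big)$-competitive algorithm.

**Remark 2 (unknown $\alpha$).** Choose level $j\ge0$ with probability proportional to $1/((j+2)\log_2^2(j+2))$. Then PLAN does not need to know $\alpha$, and the factor $J$ in its ratio becomes $O(J\log^2J)$.

### 5.3 The STOCK Algorithm

In PLAN, the loss for guessing the class multiplies the loss for guessing the level. Our second algorithm makes the two losses additive.

Suppose that all requests come from a known catalog of $K$ types. Let $\mathcal F\subseteq\mathbb Z_{\ge0}^K$ be the finite set of vectors $x$ such that $x_k$ clusters of each type $k$ fit together within the capacities. Let $p_k=\max_{x\in\mathcal F}x_k$. Types with $p_k=0$ are always rejected and removed from the catalog. Writing $e_k$ for the unit vector, we then have $e_k,\ p_ke_k\in\mathcal F$.

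We describe a deterministic simulation that uses many copies of the substrate. To *open* $x\in\mathcal F$ means to take a new copy and reserve in it $x_k$ embeddings of each type $k$. The *stock* $s_k$ is the number of unused reservations of type $k$ in all copies, and is initially 0.

**Cost functions.** At every moment, define
$$\Phi_k=2^{-s_k/p_k},\qquad\pi_k=\Phi_k/p_k,\qquad\Phi=\sum_k\Phi_k.$$
For $0\le a\le1$, we have $2^a-1\le a$ and $1-2^{-a}\ge a/2$. Consequently:

- **(P1)** Using one reservation of type $k$ increases $\Phi_k$ by at most $\pi_k$.
- **(P2)** Opening $x$ decreases $\Phi$ by at least $\frac12\pi\cdot x$ and increases no cost.

Let $T=\lceil\log_2(|V_S|\Gamma\alpha)\rceil$, so that $\mathrm{OPT}\le2^T$. Let $R=2K+6(T+1)$.

> **Algorithm 2: STOCK**
>
> Choose $\rho\in\{1,\dots,R\}$ uniformly. Simulate phases $t=0,\dots,T$ as follows.
>
> 1. Six times in succession, open a vector $x\in\mathcal F$ that maximizes the current value of $\pi\cdot x$. Then fix $W=\max_{x\in\mathcal F}\pi\cdot x$ for this phase.
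> 2. Admit a request of type $k$ and benefit $b$ exactly when $b\ge2^t\pi_k/W$. If it is admitted and $s_k=0$, first open $p_ke_k$ (an *emergency*). Assign each admitted request to an unused reservation of its type.
> 3. End the phase when the benefit admitted in it reaches $2^t$.
>
> After phase $T$, admit nothing. In the real substrate, embed exactly the requests assigned to the $\rho$-th copy.

#### Theorems and Proofs

**Theorem 6.** *For a known catalog of $K$ types and known $\alpha$, STOCK is $(5R,1)$-competitive on every substrate, where $R=O(K+\log(|G_S|\Gamma\alpha))$.*

**Proof of feasibility.** All real embeddings come from one copy, whose reservations respect the capacities. ∎

**Proof of the competitive ratio.** Fix a phase $t$, and let $\pi^0$ be the costs after Step 1. Let $\Delta_k$ be the total increase of $\Phi_k$ caused by using reservations in this phase, excluding the request that ends the phase, if there is one. The requests counted have total benefit below $2^t$. By (P1) and the admission rule, $\sum_k\Delta_k\le W$.

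Whenever a request is tested in the phase, $\pi_k\le\bar\pi_k:=\pi_k^0+\Delta_k/p_k$. Since $x_k\le p_k$,
$$\bar\pi\cdot x\le W+\sum_k\Delta_k\le2W\qquad\text{for all }x\in\mathcal F.\tag{2}$$

*Number of copies.* By (2) with $x=e_k$, the request that ends the phase increases $\Phi$ by at most $2W$. The total increase in the phase is thus at most $3W$. During Step 1 the costs are at least $\pi^0$, so by (P2) each of the six openings decreases $\Phi$ by at least $W/2$. These openings cancel all increases of the phase.

Each emergency decreases $\Phi$ by a further $1/2$. Since $\Phi$ starts at $K$ and stays positive, there are at most $2K$ emergencies. Hence at most $R$ copies are opened.

*Admitted benefit.* Let $P$ be the total benefit admitted by the simulation. If phase $T$ ends, then $P\ge2^T\ge\mathrm{OPT}$. Otherwise, let $\tau$ be the last phase started, so $P\ge2^\tau-1$.

The first request tested in phase 0 has $\pi_k\le W$. It is admitted and ends that phase, so phase 0 rejects nothing. The requests of an optimal solution that are rejected in a phase $t\ge1$ have a count vector $x\in\mathcal F$. By (2), their benefit is at most $2^t\bar\pi\cdot x/W\le2^{t+1}$. Therefore
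$$\mathrm{OPT}\le P+\sum_{t=1}^{\tau}2^{t+1}\le5P.$$
Each admitted request is really embedded with probability $1/R$, so the expected profit is $P/R\ge\mathrm{OPT}/(5R)$. ∎

**Corollary 7.** *For arbitrary requests with $N$ and $\alpha$ known, there is a randomized algorithm with violation $2+\varepsilon$ and ratio $O(\log(|G_S|\alpha)+\varepsilon^{-2}\log^2\Gamma\,\log N)$.*

*Proof.* Round $B_i$ and $C_i$ down to the smallest values of their class, and round $n_i$ down to a power of two. This leaves $K=O(Q\log N)$ types and does not decrease OPT. Run STOCK on the rounded requests. Serve each accepted request by using every path of its rounded embedding for at most two VMs. Loads grow by a factor of at most $2(1+\eta)\le2+\varepsilon$. ∎

## 6 Evaluation

We evaluate the guarantees by comparing them with lower bounds.

### 6.1 Results for Constant Violation

**Theorem 8.** *Fix $\gamma\ge1$. Let $\Gamma$ be sufficiently large, $N\ge\Gamma$, $\alpha\ge1$ and $g\ge(7\Gamma)^2$. There is a tree of size at most $g$, with capacities at most $\Gamma$, on which every randomized algorithm with violation $\gamma$ has ratio*
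$$\Omega_\gamma\big(\min\{\log(g\alpha),\ \log^2\Gamma\,\log\alpha\}\big).$$

*Proof.* We construct many types that are all forced to consume one long path. We then apply the usual doubling argument for admission control on a line, as in [2].

*Parameters.* Let $q=\lfloor\gamma\rfloor+1$, and let $m$ be the largest integer with $U:=8q^{3m+1}\le\Gamma$. Then $m=\Omega_\gamma(\log\Gamma)$. List the pairs $(q^i,q^j)$ with $0\le i,j<m$ in decreasing lexicographic order as $(B_k,C_k)$, for $k=1,\dots,m^2$. Set
$$n_k=U/B_k,\qquad h=\lfloor\log_2\alpha\rfloor+1,\qquad p_k=2^{h(k-1)}.$$
Let $K\le m^2$ be the largest index with $7Up_K\le g$, and put $L=Up_K$. We use the types $(n_k,B_k,C_k)$ for $k\le K$.

*Substrate.* The *backbone* is a path on nodes $0,\dots,L$, with node capacities 0 and edge capacities $U$. For each $k\le K$, let $\sigma_k=B_kp_K/p_k$. At each positive multiple of $\sigma_k$, attach a *$k$-leaf* of capacity $C_k$ by an edge of capacity $B_k$. There are $p_kn_k$ such leaves. The tree thus has at most $2L$ attached leaves and size at most $7L\le g$.

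Split the $k$-leaves into consecutive blocks of $n_k$. Each block hosts one cluster of type $k$, centered at the backbone node of its first leaf. Different blocks use disjoint edges, so $p_k$ clusters of type $k$ fit together.

*Backbone consumption.* Consider any embedding of type $k$ with violation at most $\gamma$. Give each VM weight $B_k$, so the total weight is $U$. If $k'>k$, then $\gamma B_{k'}<B_k$ or $\gamma C_{k'}<C_k$. Hence no $k'$-leaf other than the center hosts a VM. The center itself hosts weight at most $\gamma q^{2m}$.

Put $r=L/(16\gamma p_k)$, and consider the other leaves attached within distance $r$ of the center's backbone position. Their edge capacities limit the weight they host to
$$\gamma\sum_{k'\le k}B_{k'}\Big(\frac{2r}{\sigma_{k'}}+1\Big)\le\frac{4\gamma rp_k}{p_K}+\gamma m^2q^m=\frac U4+\gamma m^2q^m.$$
Moreover, $\gamma(m^2q^m+q^{2m})\le2q^{3m+1}=U/4$. So weight at least $U/2$ travels over more than $r$ backbone edges. The embedding therefore uses at least a $1/(32\gamma p_k)$ fraction of the total backbone capacity $UL$.

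*Requests.* For $k\le K$ and $0\le\ell<h$, round $t=h(k-1)+\ell$ presents $p_k$ requests of type $k$ with benefit $2^\ell$. If the sequence stops after round $t$, then $\mathrm{OPT}\ge2^t$.

Let $a_t$ be the expected fraction of round $t$ that the algorithm accepts. The bound on the backbone load gives $\sum_ta_t\le32\gamma^2$. Ratio $c$ requires $\sum_{s\le t}a_s2^{s-t}\ge1/c$ for every $t$. Summing over the $hK$ rounds gives
$$hK/c\le2\sum_sa_s\le64\gamma^2.$$

If $K=m^2$, then $hK=\Omega_\gamma(\log^2\Gamma\,\log\alpha)$. Otherwise $2^{hK}>g/(7U)\ge\sqrt g$ and $2^{hK}>\alpha$, so $hK=\Omega(\log(g\alpha))$. ∎

### 6.2 Results for Violation Below 2

**Theorem 9.** *Fix $1\le\gamma<2$, and let all benefits be 1.*

*(a) For infinitely many $\Gamma$, there is a substrate of size $O(\Gamma^2)$, with $N\le\Gamma$, on which every randomized algorithm that has violation $\gamma$ and uses only valid embeddings has ratio $\Omega_\gamma(\Gamma^{1/5})$. In particular, this holds for every algorithm with violation 1.*

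*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm with violation $\gamma$ has ratio $O(N^{1-\xi})$ for a constant $\xi>0$. This holds even for $\Gamma=1$ and without the restriction to valid embeddings.*

*Proof.* Let $H$ be a graph on $\{1,\dots,K\}$ with $K\ge4$. Put $D=\lceil2K/(2-\gamma)\rceil$ and $\Gamma=D+K$. Type $i$ is $(K,B_i,C_i)$, where $B_i=D+i$ and $C_i=D+K+1-i$. The substrate has:

- a node $v_i$ of capacity 0 for each vertex $i$;
- a node $v_{ij}$ of capacity $\Gamma$, adjacent to $v_i$ and $v_j$, for each edge $ij$;
- $K-\deg_H(i)\ge1$ leaves of capacity $C_i$ attached to each $v_i$.

All $K$ edges at $v_i$ have capacity $B_i$. For any independent set of $H$, the corresponding types fit together: center type $i$ at $v_i$ and place one VM on each neighbor.

Since $\gamma\Gamma<2(D+1)$, the algorithm can put at most one path on each edge and one VM on each node. A center other than some $v_j$ can then serve at most three VMs. So every accepted cluster is centered at some $v_j$ and uses all edges there. In particular, the centers are distinct.

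Suppose that $v_i$ and $v_j$ are both centers and $ij$ is an edge of $H$. Both paths entering $v_{ij}$ must end there, because both of its edges are occupied. This overloads $v_{ij}$. The centers therefore form an independent set.

(a) A valid embedding of type $i$ at $v_j$ uses the edge to a leaf of $v_j$ and places a VM on that leaf. This requires $B_i\le B_j$ and $C_i\le C_j$, so $i=j$. Presenting type $i$ whenever vertex $i$ arrives thus turns the algorithm into one for online independent set. For $H=H_d$, Lemma 2 gives ratio at least $(4/3)^d\ge K^{1/5}$, and $\Gamma=\Theta_\gamma(K)$.

(b) Replace all positive capacities and all demands $B_i,C_i$ by 1, and present $K$ identical requests of size $N=K$. The argument about centers is unchanged, and OPT is the independence number of $H$. The profit never exceeds OPT, so an algorithm with ratio $c$ earns at least $\mathrm{OPT}/(2c)$ with probability at least $1/(2c)$. Polynomially many runs then give a $2c$-approximation with high probability. Zuckerman [14] proved that, for every $\xi'>0$, approximating the independence number of a $K$-vertex graph within $K^{1-\xi'}$ is NP-hard. Taking $\xi'=\xi/2$ proves the claim. ∎

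### 6.3 Summary and Discussion

a) For every fixed violation above 2 and $\Gamma\le N\le\alpha$, with $\Gamma$ sufficiently large, the best ratio valid for all network sizes is $\Theta(\log^2\Gamma\,\log\alpha)$. It is attained in polynomial time (Theorems 4(c) and 8).

b) For every fixed violation above 2, in the parameter range of Theorem 8, the better of Theorem 4(c) and Corollary 7 is optimal up to a constant factor and an additive $O(\log^2\Gamma\,\log N)$.

c) For every fixed violation strictly between 1 and 2, a polylogarithmic ratio is attainable. It is not attainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, the factor $N$ in Theorem 4(b) cannot be replaced by $N^{1-\xi}$ (Theorems 4(a) and 9(b)).

d) With violation 1, no polylogarithmic ratio is possible in general (Theorem 9(a)). A logarithmic ratio is possible for catalogs of logarithmic size (Theorem 6).

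## 7 Future Work

For violation $1+\varepsilon$ and $\Gamma\le N\le\alpha$, a factor $\log N$ separates our size-independent upper and lower bounds. We also leave open whether a randomized algorithm can reach ratio $O(\log(|G_S|\Gamma\alpha))$ with constant violation for all parameter values. Corollary 7 does so when $\log^2\Gamma\,\log N=O(\log(|G_S|\alpha))$. Finally, our analysis does not cover requests that depart.

## 8 Conclusion

No deterministic algorithm achieves the guarantee stated for COVCE. With randomization, known bounds $N$ and $\alpha$, and exhaustive planning, violation $1+\varepsilon$ suffices for a polylogarithmic ratio that is independent of the network size. In general, violation 1 does not suffice. For polynomial-time algorithms, the corresponding threshold is 2, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## References

[1] B. Awerbuch, Y. Azar, A. Fiat, S. Leonardi, A. Rosén. On-line competitive algorithms for call admission in optical networks. ESA 1996.

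[2] B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS 1993.

[3] B. Awerbuch, Y. Bartal, A. Fiat, A. Rosén. Competitive non-preemptive call control. SODA 1994.

[4] H. Ballani, P. Costa, T. Karagiannis, A. Rowstron. Towards predictable datacenter networks. SIGCOMM 2011.

[5] Y. Bartal, A. Fiat, S. Leonardi. Lower bounds for on-line graph problems with application to on-line circuit and optical routing. *SIAM Journal on Computing*, 2006.

[6] H.-J. Böckenhauer, D. Komm, R. Královič, P. Rossmanith. The online knapsack problem: advice and randomization. *Theoretical Computer Science*, 2014.

[7] N. Buchbinder, J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, 2009.

[8] G. Even, M. Medina, G. Schaffrath, S. Schmid. Competitive and deterministic embeddings of virtual networks. arXiv:1101.5221.

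[9] F. Fattohi. Competitive online virtual cluster embedding algorithms. Master's thesis, TU Berlin, 2018. arXiv:1810.03162.

[10] W. Ma, D. Simchi-Levi, J. Zhao. The competitive ratio of threshold policies for online unit-density knapsack problems. arXiv:1907.08735.

[11] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 1974.

[12] M. Rost, C. Fuerst, S. Schmid. Beyond the stars: revisiting virtual cluster embeddings. *ACM SIGCOMM Computer Communication Review*, 2015.

[13] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 1992.

[14] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.
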